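\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
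\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\bs}{\bar{\sigma}}
\DeclareMathOperator{\Hub}{Hub}

\title{Non-ergodic Convergence of Adam for Non-convex Objectives:\\
An Exact Criterion for Irregular Hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth non-convex objectives with bounded stochastic gradients, He, Liang, Liu and Xu gave a sufficient condition on the hyperparameters of Adam under which the gradient at the last iterate tends to zero. We replace it with a necessary and sufficient condition. None of the three hyperparameter sequences has to be monotone or regular. If the first-order momentum parameter stays away from one, the criterion decides every schedule. If it approaches one, we assume only that the total step size still to be applied to the current momentum tends to zero. When the criterion holds, the gradient converges to zero almost surely and in expectation. When it fails and the step sizes are not summable, we construct an average of four losses, in a fixed dimension, on which the objective tends to $+\infty$ and the gradient does not tend to zero, for every sequence of samples. The criterion admits second-order momentum parameters that do not tend to one and step sizes that are not square summable. It also depends on the order in which the hyperparameters are used, so no termwise summability condition can replace it.
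\end{abstract}

\noindent\textbf{Keywords:} Adam, non-convex optimization, last iterate, necessary and sufficient condition, hyperparameter schedules

\section{Introduction}
We study the problem
\begin{equation}\label{problem}
\min_{\x\in\R^d}\big\{f(\x):=\E_{\xi\sim\mathbb{P}}[\ell(\x;\xi)]\big\},
\end{equation}
where $f$ is smooth, possibly non-convex, and accessible through gradients of sampled losses.

Adam \citep{kingma} treats \eqref{problem} with three sequences of hyperparameters: a step size $\eta_k$, a first-order momentum parameter $\beta_k$ and a second-order momentum parameter $\theta_k$. Each sample enters both the numerator and the denominator of the update, which creates a bias. \citet{reddi} showed that this bias can prevent convergence, and \citet{heilman} recently gave further counterexamples. Two remedies are known. One is to take $\theta_k$ close to one \citep{zou,defossez,zhang}. The other is to take $\beta_k$ close to one, which leaves $\theta_k$ free \citep{guo,jiang,li}. The guarantees in these papers, like the recent bounds of \citet{jin26} under generalized smoothness, concern the average or the smallest gradient along a run.

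For the last iterate, \citet{barakat} proved almost sure convergence of bounded runs when $1-\beta_k$ and $1-\theta_k$ are asymptotically proportional to $\eta_k$ and the set of critical values has empty interior. \citet{xiao} treated non-smooth objectives in a similar scaling. The closest work to ours is \citet[Section 4.1]{he}, which needs neither bounded iterates nor a condition on critical values. For bounded stochastic gradients, it shows that $\|\nabla f(\x^k)\|\to0$ almost surely and in expectation if $\sup_k\beta_k<1$, if $\eta_k$ is within constant factors of a non-increasing sequence, and if
\begin{equation}\label{he}
\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty,\qquad \sum_k\eta_k(1-\theta_k)<\infty .
\end{equation}
\citet{jin24} reached the same conclusions under a weaker noise assumption, the ABC inequality. They take $\beta_k$ constant, $\eta_k=k^{-q}$ and $1-\theta_k=k^{-p}$, with $1/2<q\le1$ and $1<p\le2q$.

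All of these conditions are only sufficient, and all restrict the shape of the schedule. We keep the problem class of \citet{he} and determine which schedules work. Table~\ref{tab} gives a comparison. Our improvement concerns the hyperparameters, and we do not cover the unbounded noise of \citet{jin24}.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Work & $\eta_k$ & $\beta_k$ & $\theta_k$ & Necessity\\
\midrule
\citet{barakat} & $\eta_{k+1}/\eta_k\to1$ & $1-\Theta(\eta_k)$ & $1-\Theta(\eta_k)$ & no\\
\citet{jin24} & power law & constant & power law & no\\
\citet{he} & almost monotone & $\sup\beta_k<1$ & any & no\\
Theorem~\ref{main}(1) & any & $\sup\beta_k<1$ & any & yes\\
Theorem~\ref{main}(2) & \multicolumn{2}{c}{any, subject to Assumption~\ref{a3}} & any & yes\\
\bottomrule
\end{tabular}
\caption{Shapes of schedules allowed in last-iterate results, apart from summability conditions.}\label{tab}
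\end{table}

Our results are the following.
\begin{itemize}
\item Theorem~\ref{main} shows that three explicit conditions, (C1)--(C3) below, are necessary and sufficient for last-iterate convergence on the whole problem class.
\item The sufficient half (Theorems~\ref{erg} and~\ref{suff}) strictly contains the last-iterate theorem of \citet{he}. Within their class of schedules, $\sum_k\eta_k(1-\theta_k)^2<\infty$ can already replace the last condition in \eqref{he}, and even this is not needed (Corollary~\ref{mono} and Example~\ref{ex1}).
\item The necessary half (Theorem~\ref{nec}) uses independent uniform sampling from four losses, and its counterexample fails on every sample path.
\item Irregular schedules behave differently from regular ones. Reordering a convergent schedule can destroy convergence. Condition \eqref{he} is not sufficient without almost monotone step sizes, and $\sum_k\eta_k^2<\infty$ is not necessary when $\beta_k$ may approach one (Examples~\ref{ex1}--\ref{ex3}).
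\end{itemize}

Section~\ref{prelim} fixes the setting and defines the criterion. Section~\ref{secerg} gives the ergodic estimate, Section~\ref{secnon} the non-ergodic results, and Section~\ref{concl} the conclusion. The proofs are in the appendices.

\section{Preliminaries}\label{prelim}
This section collects the notation, the quantities in the criterion, the assumptions and the algorithm.

\subsection{Notations}
Products, quotients, inequalities and scalar functions act on vectors coordinate by coordinate. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$, $\one$ for the all-ones vector and $a^+:=\max\{a,0\}$. The stochastic gradient is $\g^k:=\nabla\ell(\x^k;\xi^k)$, and $\mathcal F^k:=\sigma(\xi^1,\dots,\xi^{k-1})$. For $k\le l$, let
\[
B_{k,l}:=\prod_{i=k+1}^{l}\beta_i,\qquad \Pi_{k,l}:=\prod_{i=k+1}^{l}\theta_i,
\]
with empty products equal to one. The Huber function $\Hub(\y)$ equals $\|\y\|^2/2$ if $\|\y\|\le1$ and $\|\y\|-1/2$ otherwise.

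\subsection{Definitions}
A \emph{schedule} is a deterministic sequence $(\eta_k,\beta_k,\theta_k)_{k\ge1}$ with $\eta_k>0$, $\beta_k\in[0,1)$ and $\theta_k\in[0,1]$. We associate with it
\begin{gather*}
s_k:=\sum_{l\ge k}\eta_lB_{k,l},\qquad
\ts_k:=\sum_{l\ge k}\eta_lB_{k,l}\Pi_{k,l},\qquad
\sigma_k^2:=\sum_{j=1}^k(1-\beta_j)^2B_{j,k}^2,\\
\gamma_k:=(1-\beta_k)s_k,\qquad \rho_k:=(1-\theta_k)\ts_k\sigma_k .
\end{gather*}
Here $s_k$ is the total step size that will be applied to the $k$-th momentum, and $\gamma_k$ is the total step size applied to the $k$-th sample. The number $\sigma_k$ is the noise level of the momentum. We will see that $\rho_k$ measures the worst displacement caused by inserting the $k$-th sample into the denominator.

\begin{definition}[Window criterion]
Let $t_k:=\sum_{j<k}\eta_j$. For $n\ge0$, the $n$-th \emph{window} is $I_n:=\{k:n\le t_k<n+1\}$, and $A_n:=\sum_{k\in I_n}\rho_k$. A schedule satisfies the \emph{window criterion} if
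\[
\text{(C1)}\ \ \sum_{k}\eta_k=\infty,\qquad
\text{(C2)}\ \ \sum_{k}\gamma_k^2<\infty,\qquad
\text{(C3)}\ \ \sum_{n}A_n^2<\infty .
\]
\end{definition}

\begin{definition}[Universal convergence]
A schedule is \emph{universally convergent} if Algorithm~\ref{adam} gives $\|\nabla f(\x^k)\|\to0$ a.s.\ for every dimension, every problem \eqref{problem} satisfying Assumptions~\ref{a1} and~\ref{a2}, and every initial point.
\end{definition}

\subsection{Assumptions}
The first two assumptions describe the problem class of \citet{he}.
\begin{assumption}\label{a1}
For some $M>0$ and all $k$, we have $\E[\g^k\mid\mathcal F^k]=\nabla f(\x^k)$ and $\|\g^k\|\le M$ a.s.
\end{assumption}
\begin{assumption}\label{a2}
We have $f^*:=\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz for some $L>0$.
\end{assumption}
\begin{assumption}\label{a3}
The schedule satisfies $s_k\to0$.
\end{assumption}
Assumption~\ref{a3} is the analogue of $\eta_k\to0$ for a method with momentum. It is equivalent to $\eta_k\to0$ when $\sup_k\beta_k<1$, and it also allows $\beta_k\to1$. It does not involve $\theta_k$.

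\subsection{Adam Algorithm}
Algorithm~\ref{adam} is the iteration of \citet{he}, without the restriction $\sup_k\beta_k<1$. We fix $\epsilon>0$, which their estimates also require.
\begin{algorithm}[H]
\caption{Adam}\label{adam}
\begin{algorithmic}[1]
\Require a schedule, $\epsilon>0$, $\x^1\in\R^d$, $\m^0=\vv^0=\mathbf0$
\For{$k=1,2,\dots$}
\State draw $\xi^k$ and compute $\g^k$
\State $\m^k=\beta_k\m^{k-1}+(1-\beta_k)\g^k$
\State $\vv^k=\theta_k\vv^{k-1}+(1-\theta_k)(\g^k)^2$
\State $\x^{k+1}=\x^k-\eta_k\m^k/\sqrt{\vv^k+\epsilon}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Ergodic Convergence of Adam}\label{secerg}
We first bound the weighted sum of the squared gradients. The last-iterate result will follow from this bound.

\begin{theorem}\label{erg}
Under Assumptions~\ref{a1}--\ref{a3} and the window criterion,
\[
\sum_{k=1}^\infty\eta_k\E\|\nabla f(\x^k)\|^2<\infty,
\qquad
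\min_{1\le k\le K}\|\nabla f(\x^k)\|^2=o\Big(1\Big/\sum_{k=1}^K\eta_k\Big)\quad a.s.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pferg}.\end{proof}

\citet{he}, following \citet{liuyuan}, obtained this almost sure rate for decreasing step sizes satisfying \eqref{he}. Our main tool is Lemma~\ref{dec}, an exact identity that splits the displacement due to noise into a telescoping term, a martingale and a bias. It is a nonlinear version of the usual auxiliary sequence for momentum methods \citep[e.g.,][]{liugaoyin}, in the spirit of the perturbed-state arguments of \citet{kushner}. Windows of fixed total step size are classical in stochastic approximation, and \citet{qiu} used them for SGD with momentum. As in \citet{guo} and \citet{jiang}, our Lyapunov function contains the tracking error of the momentum.

\section{Non-ergodic Convergence of Adam}\label{secnon}
Section~\ref{secmain} states the characterization, and Section~\ref{secex} evaluates it on particular schedules.

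\subsection{Necessary and Sufficient Condition}\label{secmain}
\begin{theorem}[Sufficiency]\label{suff}
Under Assumptions~\ref{a1}--\ref{a3} and the window criterion,
\[
\lim_{k\to\infty}\|\nabla f(\x^k)\|=0\ \ a.s.,\qquad
\lim_{k\to\infty}\E\|\nabla f(\x^k)\|^p=0\ \ \text{for every }p>0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pfsuff}.\end{proof}

If $f$ also satisfies the Polyak--\L ojasiewicz condition $\|\nabla f\|^2\ge2v(f-f^*)$ with $v>0$, it follows that $f(\x^k)\to f^*$ almost surely and in expectation.

\begin{theorem}[Necessity]\label{nec}
Let a schedule satisfy Assumption~\ref{a3} and (C1), and violate (C2) or (C3). Then there are an initial point and a problem \eqref{problem} on $\R^{42}$, with four continuously differentiable Lipschitz losses sampled independently and uniformly, such that Assumptions~\ref{a1} and~\ref{a2} hold and, for every sequence of samples,
\[
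\lim_{k\to\infty}f(\x^k)=+\infty,\qquad \limsup_{k\to\infty}\|\nabla f(\x^k)\|\ge\sqrt\epsilon/8 .
\]
\end{theorem}
\begin{proof}See Appendices~\ref{lemnec} and~\ref{pfnec}.\end{proof}

For an irregular schedule, the displacement that noise can produce may change by orders of magnitude from one window to the next. It is then hard to use a drift that is present only on average. We construct instead a centered noise that produces the largest possible displacement, up to a constant, for \emph{every} outcome. The objective converts each such displacement into a permanent gain in height.

Several ideas in this construction have precedents. Steps orthogonal to a vector increase its norm whatever their sign, as in the game of \citet{kohn}. Turning alternate heating and cooling into uphill motion is the principle of a thermal ratchet \citep{reimann}. Our comparison argument is akin to the monotonicity of strongly damped systems \citep{baesens}. Objectives tailored to a step-size sequence were used by \citet{patel} to make gradient descent diverge without global smoothness.

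Together, the two theorems give our main result.

\begin{theorem}[Exact criterion]\label{main}
\leavevmode
\begin{enumerate}
\item[(1)] A schedule with $\sup_k\beta_k<1$ is universally convergent if and only if
\[
\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad
\sum_n\Big(\sum_{k\in I_n}(1-\theta_k)\ts_k\Big)^2<\infty .
\]
\item[(2)] A schedule satisfying Assumption~\ref{a3} is universally convergent if and only if it satisfies the window criterion.
\end{enumerate}
In both cases, universal convergence implies the conclusions of Theorems~\ref{erg} and~\ref{suff}.
\end{theorem}
\begin{proof}See Appendix~\ref{pfmain}.\end{proof}

\subsection{Consequences for Hyperparameter Selection}\label{secex}
We begin with the class of schedules in \citet{he}.

\begin{corollary}\label{mono}
Let $\sup_k\beta_k<1$ and $\eta_k=\Theta(\alpha_k)$ with $\alpha_k$ non-increasing. The schedule is universally convergent if and only if
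\[
\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad
\sum_n\Big(\sum_{k\in I_n}\eta_k(1-\theta_k)\Big)^2<\infty .
\]
Given the first two conditions, the third holds whenever $\sum_k\eta_k(1-\theta_k)^2<\infty$.
\end{corollary}

\begin{corollary}\label{power}
Let $\eta_k=\Theta(k^{-q})$, $1-\beta_k=\Theta(k^{-r})$ and $1-\theta_k=\Theta(k^{-p})$, where $0\le r<q\le1$ and $p\ge0$. The schedule is universally convergent if and only if
\[
q>1/2\qquad\text{and}\qquad q+\max\{r,\,2p-r\}>1 .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{pfcor} for both corollaries.\end{proof}

For $q>1/2$, the last condition in \eqref{he} reads $q+p>1$. By Corollary~\ref{power}, this is exactly what is needed for convergence with every $r\in[0,q)$, the worst case being $r=p$. The next examples show effects that power laws cannot display.

\begin{example}[The order matters]\label{ex1}
Let $\beta_k=0$ and $\eta_k=k^{-2/3}$. Call $k$ a reset if $k=\lfloor j^{3/2}\rfloor$ for some integer $j\ge1$. Put $\theta_k=1/2$ at resets and $\theta_k=1-k^{-2}$ elsewhere. The step sizes at resets have an infinite sum, so $\sum_k\eta_k(1-\theta_k)^a=\infty$ for every $a>0$. However, $I_n$ contains $O(n)$ resets, each with step size $O(n^{-2})$. Hence $A_n=O(1/n)$, and the schedule is universally convergent.

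Now permute the triples $(\eta_k,\beta_k,\theta_k)$ to create infinitely many runs of consecutive resets, each of total step size at least $3$. Every run contains a whole window, so $A_n\not\to0$, and the permuted schedule is not universally convergent. Therefore no family of conditions on series $\sum_k\Phi(\eta_k,\beta_k,\theta_k)$ with $\Phi\ge0$ characterizes universal convergence.
\end{example}

\begin{example}[Condition \eqref{he} alone is not sufficient]\label{ex2}
Let $\beta_k=1/2$. Put $(\eta_k,\theta_k)=(k^{-1},1-k^{-2})$ for even $k$ and $(\eta_k,\theta_k)=(k^{-2},1/2)$ for odd $k$. Then \eqref{he} holds. For odd $k$ we have $\sigma_k\ge1/2$ and $\ts_k\ge3\eta_{k+1}/8$, so $\rho_k\ge3\eta_{k+1}/32$. Thus $\liminf_nA_n>0$, and Theorem~\ref{nec} applies.
\end{example}

\begin{example}[Square summability is not necessary]\label{ex3}
Divide the iterations into consecutive batches of lengths $1,2,3,\dots$. At position $i$ of a batch, put $\beta_k=1-1/i$. Put $\eta_k=j^{-1/2}$ at the end of batch $j$, and $\eta_k=2^{-k}$ elsewhere. This imitates gradient accumulation, and $\sum_k\eta_k^2=\infty$.

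In batch $j$ we have $s_k=O(j^{-1/2})$ and $\gamma_k=j^{-3/2}+O(2^{-k})$, so Assumption~\ref{a3} and (C2) hold. Since $\sigma_kB_{k,l}\le\sigma_l$ and $\sum_{k\le l}(1-\theta_k)\Pi_{k,l}\le1$, the sum of $\rho_k$ over the batch is at most the sum of $\eta_l\sigma_l$ over it, which is $O(1/j)$. The window $I_n$ meets $O(n)$ batches, all with $j=\Theta(n^2)$, so $A_n=O(1/n)$. The schedule is universally convergent for every choice of $(\theta_k)$.
\end{example}

\section{Conclusion}\label{concl}
We have characterized the schedules for which the gradient at the last iterate of Adam tends to zero on all smooth, lower bounded problems with bounded stochastic gradients. The bias must be added up over windows of unit total step size, and these sums must be square summable, as must the total step sizes of the samples.

Three questions remain. We have not classified the schedules with $\sup_k\beta_k=1$ and $s_k\not\to0$. We have not tried to lower the dimension in Theorem~\ref{nec}. Finally, Assumption~\ref{a2} concerns $f$ alone, and the individual losses in our counterexample need not have Lipschitz gradients. Requiring this could enlarge the set of convergent schedules.

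\appendix
\section{Technical Lemmas}
Running Algorithm~\ref{adam} on $\ell$ with parameter $\epsilon$ gives the same iterates as running it on $\ell/\sqrt\epsilon$ with parameter $1$. \emph{We therefore take $\epsilon=1$ in all proofs}, and write $H_k:=(1+\vv^k)^{-1/2}$. We will use the recursions
\begin{equation}\label{rec}
s_k=\eta_k+\beta_{k+1}s_{k+1},\qquad \ts_k=\eta_k+\beta_{k+1}\theta_{k+1}\ts_{k+1}.
\end{equation}

Under (C1) and Assumption~\ref{a3}, put $k_n:=\min\{k:t_k\ge n\}$, so that $I_n=\{k_n,\dots,k_{n+1}-1\}$. Define
\[
T_n:=\sum_{k\in I_n}\eta_k,\qquad V_n:=\sum_{k\in I_n}\gamma_k^2,\qquad
\delta_n:=\sup_{k\ge k_n}s_k,\qquad Q_n:=(\beta_{k_n}s_{k_n}\sigma_{k_n-1})^2 .
\]
We also need versions of $\sigma_k$ and $A_n$ that ignore earlier windows:
\[
\bs_k^2:=\sum_{j=k_n}^k(1-\beta_j)^2B_{j,k}^2\quad(k\in I_n),\qquad
\bar A_n:=\sum_{k\in I_n}(1-\theta_k)\ts_k\bs_k .
\]

\begin{lemma}\label{win}
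Assume (C1) and Assumption~\ref{a3}. For every $a\ge1$,
\begin{equation}\label{tail}
\sum_{k\ge a}\eta_kB_{a-1,k}=\beta_as_a,\qquad
\sum_{k\ge a}(1-\theta_k)\ts_kB_{a-1,k}\le\beta_as_a .
\end{equation}
There is $N_0$ such that, for $n\ge N_0$ and $k\in I_n$:
\begin{enumerate}
\item[(i)] $\delta_n\le\frac14$, $\ \frac34\le T_n\le\frac54$, $\ \sum_{j\in I_n}\gamma_j\le2$, $\ V_n\le1$, $\ \bar A_n\le2$, and $B_{k_n-1,k_{n+1}-1}\le2\delta_n$;
\item[(ii)] $(\beta_{k+1}s_{k+1}\bs_k)^2\le V_n$, $\ (\beta_{k+1}s_{k+1}\sigma_k)^2\le V_n+Q_n$, and $A_n\le\bar A_n+\sqrt{Q_n}$.
\end{enumerate}
Moreover, (C2) implies $\sum_nQ_n<\infty$.
\end{lemma}
\begin{proof}
The identity in \eqref{tail} follows from the definition of $s_a$. The second sum in \eqref{tail} equals $\sum_{l\ge a}\eta_lB_{a-1,l}\sum_{k=a}^l(1-\theta_k)\Pi_{k,l}$, and its inner sum is $1-\Pi_{a-1,l}\le1$.

(i) Since $\eta_k\le s_k\to0$, we have $\delta_n\to0$ and $T_n\to1$. By \eqref{rec},
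\[
\gamma_k=\eta_k+\beta_{k+1}s_{k+1}-\beta_ks_k,\qquad
(1-\theta_k)\ts_k\le\eta_k+\beta_{k+1}\theta_{k+1}\ts_{k+1}-\beta_k\theta_k\ts_k .
\]
The sum of either left-hand side over $I_n$ is thus at most $T_n+\delta_n\le2$. As $\gamma_k\le\delta_n$ and $\bs_k\le1$, this bounds $V_n$ and $\bar A_n$. Since $B_{k_n-1,k}$ is non-increasing in $k$, \eqref{tail} gives
\begin{equation}\label{forget}
T_nB_{k_n-1,k_{n+1}-1}\le\beta_{k_n}s_{k_n}\le\delta_n .
\end{equation}

(ii) For $j\le k$ we have $B_{j,k+1}s_{k+1}=\sum_{l>k}\eta_lB_{j,l}\le\beta_{j+1}s_{j+1}\le s_j$. This proves the first bound. Combined with
\begin{equation}\label{split}
\sigma_k^2=\bs_k^2+B_{k_n-1,k}^2\sigma_{k_n-1}^2,
\end{equation}
it also proves the second. The third follows from \eqref{split} and the inequality in \eqref{tail}.

Finally, \eqref{split} at $k=k_{n+1}-1$ and \eqref{forget} give $Q_{n+1}\le V_n+(\delta_n/T_n)^2Q_n\le V_n+Q_n/4$. Hence $\sum_nV_n<\infty$ implies $\sum_nQ_n<\infty$.
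\end{proof}

For $v\ge0$, define
\[
P_k(v):=\sum_{l\ge k}\frac{\eta_lB_{k,l}}{\sqrt{1+\Pi_{k,l}v}} .
\]
If all gradients after the $k$-th were zero, Adam would come to rest at $\x^k-P_k(\vv^k)\m^k$. Set
\[
\Gamma_k:=(1-\beta_k)P_k(\theta_k\vv^{k-1}),\qquad D_k:=P_k(\theta_k\vv^{k-1})-P_k(\vv^k).
\]
The vector $\Gamma_k$ is $\mathcal F^k$-measurable.

\begin{lemma}\label{dec}
Let Assumption~\ref{a3} hold. Let $\w^k=\beta_k\w^{k-1}+(1-\beta_k)\ze^k$ for arbitrary vectors $\ze^k$, and put $R^k:=\beta_kP_k(\theta_k\vv^{k-1})\w^{k-1}$. Then
\begin{equation}\label{id}
\eta_kH_k\w^k=R^k-R^{k+1}+\Gamma_k\ze^k-D_k\w^k,\qquad \|R^k\|\le\beta_ks_k\|\w^{k-1}\| .
\end{equation}
In any coordinate where all stochastic gradients are bounded by $M$ in absolute value, we have, with $h:=(1+M^2)^{-1/2}$,
\begin{equation}\label{bds}
\begin{gathered}
h\le H_k\le1,\qquad h\gamma_k\le\Gamma_k\le\gamma_k,\\
\tfrac{h^3}{2}(1-\theta_k)\ts_k(\g^k)^2\le D_k\le\tfrac12(1-\theta_k)\ts_k(\g^k)^2 .
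\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
We have $P_k(v)=\eta_k(1+v)^{-1/2}+\beta_{k+1}P_{k+1}(\theta_{k+1}v)$. Therefore
\[
\eta_kH_k\w^k+R^{k+1}=P_k(\vv^k)\w^k=P_k(\theta_k\vv^{k-1})\w^k-D_k\w^k=R^k+\Gamma_k\ze^k-D_k\w^k .
\]
The bound on $R^k$ follows from $P_k\le s_k$. In a coordinate as in the statement, $\vv^k$ lies in $[0,M^2]$. On this interval, $hs_k\le P_k\le s_k$ and $h^3\ts_k/2\le-P_k'\le\ts_k/2$. Since $\vv^k-\theta_k\vv^{k-1}=(1-\theta_k)(\g^k)^2$, the mean value theorem gives \eqref{bds}.
\end{proof}

\section{Proofs for Section~\ref{secerg}}
\subsection{Proof of Theorem~\ref{erg}}\label{pferg}
Let $\ze^k:=\g^k-\nabla f(\x^k)$, and let $\w^k$ be as in Lemma~\ref{dec} with $\w^0=\mathbf0$. The $\ze^k$ are martingale differences with $\|\ze^k\|_{L^2}\le M$, so $\|\w^k\|_{L^2}\le M\sigma_k$. The remaining part $\bar\m^k:=\m^k-\w^k$ of the momentum satisfies $\bar\m^k=\beta_k\bar\m^{k-1}+(1-\beta_k)\nabla f(\x^k)$. Put $C:=\frac{3L}2+\frac2h(4L+3L^2)$, and fix $N\ge N_0$ with $C\delta_N\le h/4$.

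\medskip\noindent\emph{Step 1: the displacement due to noise.}
For $n\ge N$ and $k_n\le k\le k_{n+1}$, let $S_{n,k}:=\sum_{j=k_n}^{k-1}\eta_jH_j\w^j$. We sum \eqref{id}. The two boundary terms are bounded by Lemma~\ref{win}(ii), the terms $\Gamma_j\ze^j$ are orthogonal in $L^2$, and $\|D_j\w^j\|_{L^2}\le M^3\rho_j/2$. Thus
\[
\|S_{n,k}\|_{L^2}\le E_n:=3M\sqrt{V_n+Q_n}+M^3A_n/2 .
\]
By (C2), (C3) and Lemma~\ref{win}, $\sum_nE_n^2<\infty$.

\medskip\noindent\emph{Step 2: an auxiliary sequence.}
We remove this displacement from the iterates and return it at a constant rate during the next window. Put $S_n:=S_{n,k_{n+1}}$, $S_{N-1}:=\mathbf0$ and $E_{N-1}:=0$. For $k\in I_n$ with $n\ge N$, define
\[
\ee^k:=S_{n,k}+\Big(1-\frac{t_k-t_{k_n}}{T_n}\Big)S_{n-1},\qquad
\rr^k:=\frac{S_{n-1}}{T_n},\qquad \z^k:=\x^k+\ee^k .
\]
Then $\|\ee^k\|_{L^2}\le E_n+E_{n-1}$ and $\|\rr^k\|_{L^2}\le2E_{n-1}$. By Lemma~\ref{win}(i),
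\begin{equation}\label{errs}
\sum_{k\ge k_N}(\eta_k+\gamma_k)\,\E\big[\|\ee^k\|^2+\|\rr^k\|^2\big]<\infty .
\end{equation}
The relation $\ee^{k+1}=\ee^k+\eta_kH_k\w^k-\eta_k\rr^k$ holds for all $k\ge k_N$, including the last index of a window. With $G^k:=\nabla f(\z^k)$ and $\dd^k:=\bar\m^k-G^k$, we obtain
\[
\z^{k+1}=\z^k-\eta_k\qq^k,\qquad \qq^k:=H_k(G^k+\dd^k)+\rr^k .
\]

\medskip\noindent\emph{Step 3: descent.}
Let $\Xi_k:=\|G^k\|^2+\|\dd^k\|^2+\|\rr^k\|^2$, so that $\|\qq^k\|^2\le3\Xi_k$. Smoothness, Young's inequality and $\eta_k\le s_k$ give
\begin{equation}\label{d1}
f(\z^{k+1})\le f(\z^k)-\frac h2\eta_k\|G^k\|^2+\frac{\eta_k}{h}\big(\|\dd^k\|^2+\|\rr^k\|^2\big)+\frac{3L}2s_k\eta_k\Xi_k .
\end{equation}
Next,
\[
\dd^{k+1}=\beta_{k+1}(\dd^k+G^k-G^{k+1})+(1-\beta_{k+1})\big(\nabla f(\x^{k+1})-G^{k+1}\big).
\]
Convexity of the squared norm and \eqref{rec} yield
\begin{align}
s_{k+1}\|\dd^{k+1}\|^2
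&\le(s_k-\eta_k)\big(\|\dd^k\|+L\eta_k\|\qq^k\|\big)^2+L^2\gamma_{k+1}\|\ee^{k+1}\|^2\nonumber\\
&\le(s_k-\eta_k)\|\dd^k\|^2+(4L+3L^2)s_k\eta_k\Xi_k+L^2\gamma_{k+1}\|\ee^{k+1}\|^2 .\label{d2}
\end{align}
Let $\Phi_k:=f(\z^k)-f^*+\frac2hs_k\|\dd^k\|^2\ge0$. Add $2/h$ times \eqref{d2} to \eqref{d1}. Since $Cs_k\le h/4$,
\[
\Phi_{k+1}\le\Phi_k-\frac h4\eta_k\|G^k\|^2+\frac2h\eta_k\|\rr^k\|^2+\frac{2L^2}h\gamma_{k+1}\|\ee^{k+1}\|^2 .
\]
The variable $\Phi_{k_N}$ is bounded, so \eqref{errs} gives $\sum_k\eta_k\E\|G^k\|^2<\infty$. The first claim now follows from $\|\nabla f(\x^k)\|\le\|G^k\|+L\|\ee^k\|$ and \eqref{errs}.

In particular, $\sum_k\eta_k\|\nabla f(\x^k)\|^2<\infty$ a.s. For $j\le K$,
\[
(t_{K+1}-t_j)\min_{k\le K}\|\nabla f(\x^k)\|^2\le\sum_{k\ge j}\eta_k\|\nabla f(\x^k)\|^2 .
\]
Letting $K\to\infty$ and then $j\to\infty$ proves the second claim.\qed

\section{Proofs for Section~\ref{secnon}}
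\subsection{Proof of Theorem~\ref{suff}}\label{pfsuff}
This step is standard \citep{bertsekas,he}. Since $\|\m^k\|\le M$, we have $\|\nabla f(\x^j)-\nabla f(\x^k)\|\le LM|t_j-t_k|$. If $\|\nabla f(\x^k)\|\ge2a>0$, then $\|\nabla f(\x^j)\|\ge a$ for all $j\ge k$ with $t_j-t_k\le a/(LM)$. By (C1), the step sizes at these indices sum to at least $a/(LM)$. Hence
\[
\sum_{j\ge k}\eta_j\|\nabla f(\x^j)\|^2\ge a^3/(LM).
\]
By Theorem~\ref{erg}, almost surely this happens for only finitely many $k$, whatever $a$ is. So $\nabla f(\x^k)\to\mathbf0$ a.s. As $\|\nabla f(\x^k)\|\le M$, dominated convergence gives the second claim.\qed

\subsection{Lemmas for Theorem~\ref{nec}}\label{lemnec}
We first work with $\x=(u,\y)\in\R\times\R^{40}$ and with noise that may depend on the whole past. The last step of Appendix~\ref{pfnec} removes this dependence. Each iteration uses two independent fair signs, and \emph{every estimate below holds for all values of these signs}.

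We use small absolute constants $\lambda>0$ and $\kappa\in(0,\lambda^3]$. In this subsection, $O(\cdot)$ hides absolute constants that do not depend on $\lambda$ or $\kappa$, and $\g^k,\m^k,H_k,\Gamma_k,D_k$ denote the $\y$-components of these vectors. Fix $N\ge N_0$ with $\delta_N\le\kappa^3$. All we use about the objective is that
\begin{equation}\label{radial}
\nabla_\y f(\x)=\kappa\,c(\x)\,\y\quad\text{for a scalar $c(\x)$ with}\quad
\tfrac12\le c(\x)\max\{1,\|\y\|\}\le1 .
\end{equation}
In particular, $\|\nabla_\y f\|\le\kappa\min\{1,\|\y\|\}$.

The coordinate $u$ receives its exact partial derivative, and $\y$ receives $\g^k=\nabla_\y f(\x^k)+\ze^k$. Each window is either \emph{quiet} or \emph{active}, and only windows with $n\ge N$ can be active. On a quiet window, $\ze^k=\mathbf0$.

\medskip\noindent\emph{The noise on an active window $I_n$.}
Index the coordinates of $\R^{40}$ by $(i,\tau,j)\in\{1,\dots,4\}\times\{\pm1\}\times\{1,\dots,5\}$. The five coordinates with a given $(i,\tau)$ form a \emph{group}. Define $\mathcal E:\R^4\to\R^{40}$ by $(\mathcal E\pp)_{i,\tau,j}:=\tau p_i$. We choose unit vectors $\pp^k\in\R^4$ and $\rr^k\in\R^{40}$, and set
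\begin{gather*}
\ze^k:=\lambda\big(\mathcal E\pp^k+\tfrac14\rr^k\big),\qquad W^k:=\sum_{l=k_n}^{k-1}\Gamma_l\ze^l,\\
\bmu^k:=\beta_k\bmu^{k-1}+(1-\beta_k)\pp^k,\qquad \bnu^k:=\beta_k\bnu^{k-1}+(1-\beta_k)\rr^k,
\end{gather*}
where $\bmu^{k_n-1}$ and $\bnu^{k_n-1}$ are zero. The choice has three stages.
\begin{enumerate}
\item Take a unit vector $\pp\in\R^4$ with
$\langle\pp,\bmu^{k-1}\rangle=\langle\Gamma_k\mathcal E\pp,\one\rangle=\langle\Gamma_k\mathcal E\pp,W^k\rangle=0$.
Let $\pp^k=\pm\pp$ according to the first sign.
\item Take a group $(i_*,\tau_*)$ that maximizes $\tau\big(\mu^k_i+2(1-\beta_k)p^k_i\big)$.
\item Take a unit vector $\rr$ supported on this group with
\[
\langle\rr,\one\rangle=\langle\rr,\bnu^{k-1}\rangle=\langle\Gamma_k\rr,\one\rangle=\langle\Gamma_k\rr,W^k\rangle=0 .
\]
Let $\rr^k=\pm\rr$ according to the second sign.
\end{enumerate}
Stage 1 imposes three linear conditions in dimension four, and stage 3 imposes four in dimension five, so the choices exist. They are made by a fixed rule before the corresponding sign is drawn. Hence $\ze^k$ has conditional mean zero. All entries of $\g^k$ are at most $5\lambda/4+\kappa\le2\lambda$ in absolute value, so \eqref{bds} holds with $h=(1+4\lambda^2)^{-1/2}\ge1/2$. Put
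\[
b_n:=\lambda\sqrt{V_n}+\lambda^3\bar A_n\in(0,3\lambda].
\]

\begin{lemma}\label{pulse}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently small $\lambda$. Let $I_n$ be active and $I_{n+1}$ quiet. Let $\w^{k_n-1}:=\mathbf0$ and $\w^k:=\beta_k\w^{k-1}+(1-\beta_k)\ze^k$, and put $S^k:=\sum_{j=k_n}^{k-1}\eta_jH_j\w^j$. Then
\[
\max_{k_n\le k\le k_{n+2}}\|S^k\|=O(b_n),\qquad \|\w^{k_{n+2}-1}\|\le8b_n,\qquad \|S^{k_{n+2}}\|\ge c_1b_n .
\]
\end{lemma}
\begin{proof}
Let $k\in I_n$. The orthogonality conditions give $\|\bmu^k\|=\|\bnu^k\|=\bs_k$ and $\langle\rr^k,\bnu^k\rangle=1-\beta_k$. Both $\rr^k$ and $\bnu^k$ sum to zero on every group. Since $\|\mathcal E\pp\|^2=10\|\pp\|^2$ and $\w^k=\lambda(\mathcal E\bmu^k+\bnu^k/4)$,
\[
3\lambda\le\|\ze^k\|\le4\lambda,\qquad \|\w^k\|\le4\lambda\bs_k .
\]
The vector $\Gamma_k\ze^k$ is orthogonal to $\one$ and to $W^k$. Hence $\|W^k\|$ increases with $k$, and $W:=W^{k_{n+1}}$ satisfies
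\begin{equation}\label{W}
\langle W,\one\rangle=0,\qquad \lambda\sqrt{V_n}\le\|W\|\le4\lambda\sqrt{V_n}.
\end{equation}

We turn to the bias. Omitting the superscript $k$ on coordinates,
\begin{align*}
\lambda^{-3}\langle(\ze^k)^2,\w^k\rangle
&=\sum_{i,\tau,j}\Big(p_i^2+\frac{\tau p_ir_{i,\tau,j}}2+\frac{r_{i,\tau,j}^2}{16}\Big)\Big(\tau\mu_i+\frac{\nu_{i,\tau,j}}4\Big)\\
&=\frac{\tau_*\big(\mu_{i_*}+2(1-\beta_k)p_{i_*}\big)}{16}+\frac{\langle(\rr^k)^2,\bnu^k\rangle}{64}.
\end{align*}
Here the terms $\tau p_i^2\mu_i$ cancel when summed over $\tau$, and the terms $p_i^2\nu_{i,\tau,j}$ and $p_i\mu_ir_{i,\tau,j}$ cancel within each group. The vector $\bmu^k+2(1-\beta_k)\pp^k=\beta_k\bmu^{k-1}+3(1-\beta_k)\pp^k$ has norm at least $\bs_k$. By stage 2, the first numerator is therefore at least $\bs_k/2$. The second is at least $-\bs_k$. Thus
\[
\langle(\ze^k)^2,\w^k\rangle\ge\lambda^3\bs_k/64 .
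\]
By \eqref{bds} and $\kappa\le\lambda^3$, we have $D_k=\frac12(1-\theta_k)\ts_k\big((\ze^k)^2+O(\lambda^4)\big)$. For small $\lambda$ it follows that
\begin{equation}\label{drift}
\sum_{k\in I_n}\langle D_k\w^k,\one\rangle\ge\frac{\lambda^3\bar A_n}{256},\qquad
\sum_{k\in I_n}\|D_k\w^k\|\le8\lambda^3\bar A_n .
\end{equation}
Let $Z:=W-\sum_{k\in I_n}D_k\w^k$. By \eqref{W} and \eqref{drift},
\[
\sqrt{40}\,\|Z\|\ge\lambda^3\bar A_n/256,\qquad \|Z\|\ge\lambda\sqrt{V_n}-8\lambda^3\bar A_n .
\]
Hence $\|Z\|\ge2c_1b_n$ for an absolute constant $c_1>0$.

It remains to bound the other terms in \eqref{id}. We have $R^{k_n}=\mathbf0$, and Lemma~\ref{win}(ii) gives $\|R^{k+1}\|\le\beta_{k+1}s_{k+1}\|\w^k\|\le4b_n$ for $k\in I_n$. Put $a:=k_{n+1}$. For $k\in I_{n+1}$ we have $\w^k=B_{a-1,k}\w^{a-1}$ and $\|\g^k\|\le\kappa$. Since $\beta_as_a\|\w^{a-1}\|\le4b_n$, \eqref{tail} and \eqref{forget} give
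\[
\max_{k\in I_{n+1}}\|R^{k+1}\|\le4b_n,\qquad
\sum_{k\in I_{n+1}}\|D_k\w^k\|\le2\kappa^2b_n,\qquad
\|\w^{k_{n+2}-1}\|\le8b_n .
\]
The last bound gives $\|R^{k_{n+2}}\|\le8\kappa^3b_n$. Summing \eqref{id}, we conclude that $\|S^k\|=O(b_n)$ throughout and that $\|S^{k_{n+2}}-Z\|\le10\kappa^2b_n\le c_1b_n$.
\end{proof}

We measure the state at the start of a window by $X_n:=\|\y^{k_n}\|+\kappa\|\m^{k_n-1}\|$.

\begin{lemma}\label{heat}
There are absolute constants $c_0\in(0,1]$ and $C_0$ such that the following holds for all sufficiently small $\lambda$ and all $n\ge N$.
\begin{enumerate}
\item[(a)] If $I_n$ is quiet and $X_n\le1/2$, then $\|\y^k-\y^{k_n}\|\le5\kappa X_n$ for $k\in I_n$, and $X_{n+1}\le(1-\kappa/16)X_n$.
\item[(b)] If $I_n$ is active, $I_{n+1}$ and $I_{n+2}$ are quiet, and $X_n\le\kappa b_n$, then $X_{n+2}\le C_0b_n\le1/2$, and $\|\y^k\|\ge c_0b_n$ for $k\in I_{n+2}$.
\end{enumerate}
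\end{lemma}
\begin{proof}
Put $a:=k_n$. Let $a':=k_{n+1}$ in case (a) and $a':=k_{n+2}$ in case (b), and let $Y:=\max_{a\le k\le a'}\|\y^k\|$. For $a\le k<a'$,
\[
\m^k=B_{a-1,k}\m^{a-1}+\bar\m^k+\w^k,\qquad
\bar\m^k:=\sum_{j=a}^k(1-\beta_j)B_{j,k}\nabla_\y f(\x^j),\qquad \|\bar\m^k\|\le\kappa Y .
\]
Here $\w^k$, and $S^k$ below, are as in Lemma~\ref{pulse} in case (b) and are zero in case (a). By \eqref{tail}, the first term moves $\y$ by at most $\delta_n\|\m^{a-1}\|\le\kappa^2X_n$ in total. Hence
\begin{equation}\label{move}
\|\y^k-\y^a+S^k\|\le\kappa^2X_n+(t_{a'}-t_a)\kappa Y,\qquad a\le k\le a' .
\end{equation}

(a) From \eqref{move} we get $Y\le2X_n\le1$, and then $\|\y^k-\y^a\|\le5\kappa X_n$. By \eqref{radial}, $\bar\m^k=\kappa\bar c_k\y^a+O(\kappa^2X_n)$ with $(1-B_{a-1,k})/2\le\bar c_k\le1$. Therefore
\[
\y^{a'}=(\one-\kappa\Lambda)\y^a+O(\kappa^2X_n),\qquad \Lambda:=\sum_{k\in I_n}\eta_k\bar c_kH_k .
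\]
The entries of $\Lambda$ lie between $(T_n-\delta_n)/4\ge1/8$ and $2$. By Lemma~\ref{win}(i), $\kappa\|\m^{a'-1}\|\le2\delta_nX_n+\kappa^2Y=O(\kappa^2X_n)$. Thus $X_{n+1}\le(1-\kappa/8+O(\kappa^2))X_n$, which proves (a).

(b) Lemma~\ref{pulse} and \eqref{move} give $Y=O(b_n)$, and then $\|\y^{a'}\|\ge(c_1-O(\kappa))b_n$. Also $\kappa\|\m^{a'-1}\|\le X_n+\kappa^2Y+8\kappa b_n$. Hence $X_{n+2}\le C_0b_n$ for an absolute $C_0$, and $C_0b_n\le3C_0\lambda\le1/2$ for small $\lambda$. Part (a), applied to $I_{n+2}$, gives the lower bound with $c_0:=\min\{c_1/2,1\}$.
\end{proof}

From now on $\lambda$ and $\kappa$ are fixed. Put $\alpha:=\kappa/32$, and fix an integer $J\ge3$ with
\[
2C_0e^{-2\alpha(J-2)}\le c_0/2,\qquad C_0e^{4\alpha-2\alpha J}\le\kappa .
\]

\begin{lemma}\label{select}
Under the hypotheses of Theorem~\ref{nec}, there are integers $N\le n_1<n_2<\cdots$, depending only on the schedule, such that $n_{i+1}-n_i\ge2J$ and the numbers $a_i:=b_{n_i}\le1$ satisfy $\sum_ia_i^2=\infty$. If exactly the windows $I_{n_i}$ are active, $\y^1=\mathbf0$, and \eqref{radial} holds, then for all $i$,
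\begin{equation}\label{hotcold}
\|\y^k\|\ge c_0a_i\quad(k\in I_{n_i+2}),\qquad \|\y^k\|\le c_0a_i/2\quad(k\in I_{n_i+J}).
\end{equation}
\end{lemma}
\begin{proof}
First, $\sum_{n\ge N}b_n^2=\infty$. This is clear if (C2) fails. If (C2) holds, then $\sum_nQ_n<\infty$ and (C3) fails, so $\sum_n\bar A_n^2=\infty$ by Lemma~\ref{win}(ii).

Call $j\ge N$ a \emph{peak} if $b_j\ge b_le^{-\alpha|j-l|}$ for all $l\ge N$. For each $n\ge N$, the maximum of $b_je^{-\alpha|n-j|}$ over $j\ge N$ is attained, because $(b_j)$ is bounded. By the triangle inequality, a maximizer is a peak. So $b_n^2\le\sum_{j\text{ peak}}b_j^2e^{-2\alpha|n-j|}$, and summing over $n$ gives $\sum_{j\text{ peak}}b_j^2=\infty$. Let $(n_i)$ list the peaks in a residue class modulo $2J$ on which this sum diverges.

We prove $X_{n_i}\le\kappa a_i$ by induction, starting from $X_{n_1}=0$. If it holds for $i$, then Lemma~\ref{heat} gives the first part of \eqref{hotcold} and
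\[
X_{n_i+l}\le C_0e^{-2\alpha(l-2)}a_i\qquad\text{for }2\le l\le\Delta:=n_{i+1}-n_i .
\]
On $I_{n_i+J}$ we have $\|\y^k\|\le2X_{n_i+J}$, which gives the second part. Since $n_{i+1}$ is a peak, $a_i\le e^{\alpha\Delta}a_{i+1}$. Hence $X_{n_{i+1}}\le C_0e^{4\alpha-\alpha\Delta}a_{i+1}\le\kappa a_{i+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{nec}}\label{pfnec}
We use the active windows of Lemma~\ref{select} and take $\y^1=\mathbf0$.

\medskip\noindent\emph{Step 1: a reference path.}
For a small $\varsigma\in(0,1]$, to be chosen in Step 2, define
\[
a(t):=\sup_ia_ie^{-\alpha|t-n_i|}\le1,\qquad U(t):=\varsigma\int_0^ta(t')\,dt' .
\]
The function $\log a$ is $\alpha$-Lipschitz, and $U(t)\to\infty$ because $\sum_ia_i\ge\sum_ia_i^2=\infty$. Define $\psi:\R\to(0,\varsigma]$ by $\psi(U(t)):=\varsigma a(t)$ for $t\ge0$ and $\psi(u):=\psi(0)$ for $u<0$. Then $\psi$ is $\alpha$-Lipschitz. Put $U_k:=U(t_k)$ and $\psi_k:=\psi(U_k)$. For $k\ge k_N$,
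\begin{equation}\label{path}
0\le U_{k+1}-U_k\le2\eta_k\psi_k,\qquad |\psi_{k+1}-\psi_k|\le2\alpha\eta_k\psi_k .
\end{equation}

\medskip\noindent\emph{Step 2: the objective.}
Fix a smooth non-decreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\varphi_i^-$ and $\varphi_i^+$ be obtained from $\varphi$ by affine changes of variable, so that they rise from $0$ to $1$ on
\[
[U(n_i+2),U(n_i+3)]\qquad\text{and}\qquad[U(n_i+J),U(n_i+J+1)],
\]
respectively. Both intervals have length at least $\varsigma a_ie^{-\alpha(J+1)}$. Put $\chi_i(\y):=\varphi\big(2\|\y\|/(c_0a_i)-1\big)$ and
\[
f_0(u,\y):=\kappa\Hub(\y)-8\int_0^u\psi
+\frac{9\varsigma^2}{\alpha}\sum_ia_i^2\Big[\big(1-\chi_i(\y)\big)\varphi_i^-(u)+\chi_i(\y)\varphi_i^+(u)\Big].
\]
The $i$-th summand is an upward step in $u$. It lies in the first interval when $\y$ is small and in the second when $\y$ is large.

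The sum is locally finite. The gradient of its $i$-th term vanishes unless $U(n_i+2)\le u\le U(n_i+J+1)$, and these intervals are disjoint for different $i$. In the rest of this step, constants may depend on $\alpha,J,c_0,\varphi$, but not on $i$ or $\varsigma$. The $i$-th term has prefactor $O(\varsigma^2a_i^2)$. Each derivative in $u$ costs a factor $O(1/(\varsigma a_i))$, and each derivative in $\y$ costs $O(1/a_i)$. So the sum has a bounded Hessian, and $\nabla f_0$ is Lipschitz. Moreover $|\partial_uf_0|=O(\varsigma)$. The $\y$-gradient of the $i$-th term is supported on $c_0a_i/2\le\|\y\|\le c_0a_i\le1$. Since $\varphi_i^+\le\varphi_i^-$, it equals $-c'\y$ there, with $0\le c'=O(\varsigma^2)$. We fix $\varsigma$ so small that $|\partial_uf_0|\le1/4$ and $c'\le\kappa/2$. Then $f_0$ satisfies \eqref{radial}.

For $u\le0$ we have $f_0\ge0$. For $u=U(t)$ with $t\ge0$,
\[
\int_0^u\psi=\varsigma^2\int_0^ta(t')^2\,dt'\le\varsigma^2\sum_ia_i^2\int_0^te^{-2\alpha|t'-n_i|}\,dt'
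\le\frac{\varsigma^2}\alpha\sum_{n_i\le t}a_i^2+O(1).
\]
Each bracket in $f_0$ is non-negative, and the $i$-th equals $1$ once $t\ge n_i+J+1$. Hence
\[
f_0(U(t),\y)\ge\frac{\varsigma^2}\alpha\sum_{n_i\le t}a_i^2-O(1),
\]
which tends to infinity with $t$, uniformly in $\y$.

Choose points $\hat u_1\ge1$ and $\hat u_{j+1}\ge\hat u_j+2$ such that $f_0\ge j$ whenever $u\ge\hat u_j-1$. Define
\[
\omega(u):=\sum_j\big(\tfrac12-|u-\hat u_j|\big)^+,\qquad f(u,\y):=f_0(u,\y)-\int_0^u\omega .
\]
Each term of $\omega$ has integral $1/4$. So $f$ is bounded below, and $f\to\infty$ as $u\to\infty$, uniformly in $\y$. The function $f$ satisfies \eqref{radial} and is $L$-smooth for some $L>0$. Furthermore,
\begin{equation}\label{steep}
|\partial_uf|\le\tfrac34\ \text{ everywhere},\qquad |\partial_uf|\ge\tfrac18\ \text{ if }|u-\hat u_j|\le\tfrac18\text{ for some }j .
\end{equation}

\medskip\noindent\emph{Step 3: the iterate stays ahead of the reference path.}
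If $(\varphi_i^-)'(U_k)\neq0$, then $k\in I_{n_i+2}$, and \eqref{hotcold} gives $\chi_i(\y^k)=1$. If $(\varphi_i^+)'(U_k)\ne0$, then $k\in I_{n_i+J}$ and $\chi_i(\y^k)=0$. So none of the upward steps contributes to $\partial_uf(U_k,\y^k)$, and $-\partial_uf(U_k,\y^k)\ge8\psi_k$. Put $e_k:=u^k-U_k$ and $F_k:=8\psi_k-Le_k$. By smoothness,
\begin{equation}\label{force}
-\partial_uf(\x^k)\ge F_k\qquad\text{whenever }e_k\ge0 .
\end{equation}
Let $m_u^k$ be the $u$-component of the momentum, and define
\[
\pi_k:=(F_k+m_u^k)^+,\qquad \Psi_k:=e_k-2s_k\pi_k .
\]
By \eqref{steep}, $|m_u^k|\le1$, the $u$-component of $H_k$ lies in $[1/2,1]$, and $|u^{k+1}-u^k|\le\eta_k$. Choose $k_*\ge k_N$ with $Ls_k\le1/8$ for all $k\ge k_*$, and start from $u^1:=U_{k_*}+t_{k_*}+9/L$. Then $e_{k_*}\ge9/L$, so $\pi_{k_*}=0$ and $\Psi_{k_*}\ge0$.

Suppose that $\Psi_k\ge0$ for some $k\ge k_*$. Then $e_k\ge0$ and $-m_u^k\ge8\psi_k-Le_k-\pi_k$. Together with \eqref{path}, this gives
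\begin{equation}\label{estep}
e_{k+1}\ge e_k+\eta_k(2\psi_k-Le_k-\pi_k).
\end{equation}
As $L\eta_k\le1/8$ and $\eta_k\pi_k\le s_k\pi_k\le e_k/2$, we get $e_{k+1}\ge0$. Hence \eqref{force} applies at $k+1$, and
\[
F_{k+1}+m_u^{k+1}\le\beta_{k+1}(F_{k+1}+m_u^k)\le\beta_{k+1}(\pi_k+F_{k+1}-F_k).
\]
By \eqref{path} and \eqref{estep}, $F_{k+1}-F_k\le\eta_k(16\alpha\psi_k+L^2e_k+L\pi_k)$. Using \eqref{rec},
\[
s_{k+1}\pi_{k+1}\le(s_k-\eta_k)\pi_k+s_k\eta_k(16\alpha\psi_k+L^2e_k+L\pi_k).
\]
We combine this with \eqref{estep} and substitute $e_k=\Psi_k+2s_k\pi_k$:
\begin{align*}
\Psi_{k+1}&\ge\Psi_k+\eta_k\big[(2-32\alpha s_k)\psi_k+(1-2Ls_k)\pi_k-2Le_k\big]\\
&\ge(1-2L\eta_k)\Psi_k+\eta_k(1-6Ls_k)\pi_k\ge0 .
\end{align*}
By induction, for every sequence of signs,
\begin{equation}\label{ahead}
u^k\ge U_k\qquad\text{for all }k\ge k_* .
\end{equation}
Thus $u^k\to\infty$ and $f(\x^k)\to\infty$. Since $|u^{k+1}-u^k|\to0$, the iterates enter $[\hat u_j-\frac18,\hat u_j+\frac18]$ for all large $j$. By \eqref{steep}, $\limsup_k\|\nabla f(\x^k)\|\ge1/8$.

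\medskip\noindent\emph{Step 4: independent sampling from four losses.}
Let the $\xi^k$ be independent and uniform on $\{\pm1,\pm2\}$. We use $\operatorname{sign}(\xi^k)$ and $(-1)^{\xi^k}$ as the two signs. A \emph{history} is a finite sequence $\mathfrak h=(\xi^1,\dots,\xi^{k-1})$. We add a coordinate $z$, starting at $0$, whose role is to record the history. The objective does not depend on $z$, and the other coordinates evolve as before.

After the history $\mathfrak h$, the coordinate $z$ receives the stochastic gradient $\iota_{\mathfrak h}\xi^k$, where $\iota_{\mathfrak h}\in(0,1)$ is still to be chosen. Then $z^{k+1}=z^k-\eta_k\phi(\iota_{\mathfrak h}\xi^k)$, where
\[
\phi(t):=\frac{\beta_km_z^{k-1}+(1-\beta_k)t}{\sqrt{1+\theta_kv_z^{k-1}+(1-\theta_k)t^2}}
\]
is analytic on $\R$ with $\phi'(0)>0$. We treat the histories one at a time, in order of length. For each of them, we require the four new values of $z$ to differ from each other and from the finitely many values already assigned. Each forbidden equality is a non-trivial analytic equation in $\iota_{\mathfrak h}$, and so has finitely many solutions in $[0,1]$. A suitable $\iota_{\mathfrak h}$ therefore exists.

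Distinct histories now lead to distinct points $\x_{\mathfrak h}\in\R^{42}$. By \eqref{ahead}, every bounded set contains only finitely many of these points. We can thus surround them by pairwise disjoint closed balls of radii $\varrho_{\mathfrak h}\in(0,1]$, and this family is locally finite. Let $\mathbf n_{\mathfrak h}(\xi)\in\R^{42}$ be the full noise vector prescribed after $\mathfrak h$ when the next sample is $\xi$. These vectors are uniformly bounded, and $\sum_\xi\mathbf n_{\mathfrak h}(\xi)=\mathbf0$. Define
\[
\ell(\x;\xi):=f(\x)+\sum_{\mathfrak h}\langle\mathbf n_{\mathfrak h}(\xi),\x-\x_{\mathfrak h}\rangle\,
\varphi\Big(2-\frac{2\|\x-\x_{\mathfrak h}\|}{\varrho_{\mathfrak h}}\Big).
\]
These four functions are continuously differentiable, have bounded gradients and average to $f$. So Assumptions~\ref{a1} and~\ref{a2} hold. Finally, $\nabla\ell(\x_{\mathfrak h};\xi)=\nabla f(\x_{\mathfrak h})+\mathbf n_{\mathfrak h}(\xi)$, so Adam on this problem follows exactly the trajectories of Step 3.\qed

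\subsection{Proof of Theorem~\ref{main}}\label{pfmain}
(2) Sufficiency is Theorem~\ref{suff}. If (C1) fails, take $f=\Hub$ on $\R$, exact gradients and $x^1=1+\sum_k\eta_k$. The $k$-th step has length at most $\eta_k$, so $f'(x^k)=1$ for all $k$. If (C1) holds and (C2) or (C3) fails, Theorem~\ref{nec} applies.

(1) Let $\beta:=\sup_k\beta_k<1$. We first show that universal convergence forces $\eta_k\to0$. Take $\ell(x;\xi)=\Hub(x)+\xi x$ on $\R$, with independent fair signs $\xi^k$. Given the past, the two possible values of $m^k$ differ by $2(1-\beta_k)$, and $v^k\le4$. So $|x^{k+1}-x^k|\ge(1-\beta)\eta_k/\sqrt5$ with conditional probability at least $1/2$. If $\eta_k\not\to0$, the conditional Borel--Cantelli lemma shows that, almost surely, $x^k$ does not converge. Then $f'(x^k)\not\to0$.

Both sides of the equivalence thus imply $\eta_k\to0$, and we may assume it. Then $s_k\le\sup_{l\ge k}\eta_l/(1-\beta)\to0$, so part (2) applies. Since $(1-\beta)\eta_k\le\gamma_k\le\sum_{l\ge k}\beta^{l-k}\eta_l$, Young's convolution inequality shows that (C2) is equivalent to $\sum_k\eta_k^2<\infty$. Since $1-\beta\le\sigma_k\le1$, (C3) is equivalent to the third condition in (1).

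In both cases, a universally convergent schedule satisfies Assumption~\ref{a3} and the window criterion. This proves the last statement.\qed

\subsection{Proofs of Corollaries~\ref{mono} and~\ref{power}}\label{pfcor}
In Corollary~\ref{mono}, we have $\eta_k\le\ts_k\le s_k=O(\eta_k)$, so the equivalence follows from Theorem~\ref{main}(1). The last statement follows from the Cauchy--Schwarz inequality:
\[
\Big(\sum_{k\in I_n}\eta_k(1-\theta_k)\Big)^2\le T_n\sum_{k\in I_n}\eta_k(1-\theta_k)^2 .
\]

In Corollary~\ref{power}, there is $c>0$ such that $B_{k,l}\ge1/2$ for $0\le l-k\le ck^r$, and $B_{k,l}\le\exp(-c(l-k)l^{-r})$ for all $l\ge k$. As $r<1$, pairs of indices whose ratio exceeds $2$ contribute a negligible amount to the sums defining $s_k$ and $\sigma_k^2$. Therefore
\[
s_k=\Theta(k^{r-q}),\qquad \gamma_k=\Theta(k^{-q}),\qquad \sigma_k^2=\Theta(k^{-r}).
\]
So Assumption~\ref{a3} and (C1) hold, and (C2) is equivalent to $q>1/2$. Since $1-\beta_k\theta_k=\Theta(k^{-\min\{r,p\}})$, the same argument gives $\ts_k=\Theta(k^{\min\{r,p\}-q})$. Hence $\rho_k=\Theta(\eta_kk^{-a/2})$ with $a:=\max\{r,2p-r\}$. The ratio $k_{n+1}/k_n$ is bounded because $q\le1$, so $A_n^2=\Theta\big(\sum_{k\in I_n}\eta_kk^{-a}\big)$. Thus (C3) is equivalent to $q+a>1$.\qed

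\end{document}
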